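# Parameter Identifiability at the Noise Scale: Hessian Response and a Universal Crossover Law for Analytic Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local identifiability analysis predicts how a least-squares estimate responds to the data from derivatives at one fitted point. In weakly constrained models, higher-order terms or a competing minimum could invalidate this prediction under perturbations far smaller than the measurement error. We prove that for analytic models with Gaussian noise this is unlikely, whatever the order of degeneracy. With probability at least $1-\alpha$, the globally optimal values of every coordinate respond linearly, with controlled *relative* error, to all perturbations up to $c\alpha^4\sigma$, where $\sigma$ is the noise level. The constant $c$ is independent of the number and placement of the measurements, the noise level and the true parameter. No rank, coercivity or uniqueness condition is imposed. When the Hessian-based coordinate coefficient of Wang and Hao is finite, it gives the slope of this response. Two consequences follow. The slope is at most a constant times the profile-likelihood width divided by $\sigma$. Moreover, a noise-free Hölder law of any exponent $a$ becomes the law $\varepsilon(\varepsilon+\sigma)^{a-1}$ at noisy data. Examples show that this law is attained, that the Fisher information cannot replace the Hessian, and that analyticity cannot be weakened to smoothness.

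## 1. Introduction

Mechanistic models in biology often contain parameter combinations that the measurements barely constrain [4]. Before a fitted value is interpreted, one therefore asks how strongly it depends on the data. Profile likelihood addresses this by repeated optimization [3]. The well-posedness approach asks how far the estimate moves when the observations are perturbed, and seeks the answer in derivatives at the fit [2].

Wang and Hao [1] recently showed that the Fisher information $F$ is insufficient for this purpose and developed a theory based on the full loss Hessian $K$. For degeneracies resolved at second order, they obtained Hölder-$\frac12$ stability at zero residual. For a small residual that curves all null directions of $F$ positively, they obtained the bound $\varepsilon/\sqrt{\varepsilon+\varepsilon_*}$, which is Lipschitz below a crossover scale $\varepsilon_*$. They also introduced coordinate coefficients $L_p^K$, which are exact for a quadratic approximation of the loss.

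Three questions remain. Does $L_p^K$ describe the original nonlinear problem, and for how large a perturbation? Does the crossover persist for degeneracies of higher order? Is there a theorem behind the observed agreement with profile likelihood? The implicit function theorem does not settle them. Its radius shrinks with the smallest eigenvalue of $K$, and it cannot exclude a jump to another minimum.

Earlier work gives part of the picture. Breiding and Vannieuwenhoven [5] computed the infinitesimal condition number of least squares on smooth manifolds. Hansen and Sokol [6] studied the almost-everywhere derivative of the fitted output for arbitrary closed models. The closest results are the genericity theorems of Bolte, Daniilidis and Lewis [7] and of Drusvyatskiy, Ioffe and Lewis [8]. For a fixed tame problem and almost every perturbation, these give smooth dependence on a neighborhood of unspecified size. Smoothed analysis [9] bounds the distance to an algebraic set of ill-posed inputs in terms of its degree and the data dimension, both of which can grow with the experiment. Singular likelihood theory [10, 11] describes large-sample limits. For noise-free analytic problems, identifiability from finitely many measurements and Hölder stability are known [12, 13, 14]. None of these works gives the range over which a local sensitivity is valid at noisy data.

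In this paper we answer the three questions for every analytic model on a compact parameter set. The linear response is accurate on a window proportional to the noise level (Theorem 1), and the Hessian computes it (Theorem 2). Profile likelihood bounds it, and the crossover holds for degeneracies of every order (Theorem 3). One constant serves all experiments on a given model.

## 2. Methods

### 2.1 Overview of the analysis

The main difficulty is uniformity. The loss depends on an unbounded number of measurements, so the finiteness theorems of tame geometry do not apply to it with a fixed constant. We apply them to a compressed design of bounded size, which preserves distances between outputs up to a factor of two. The compressed design has different minimizers, and we use it only to build coordinates.

In these coordinates we define a margin that certifies *global* optimality for the original design. The margin is normalized separately for each competing parameter, so it handles distant minima and nearby singularities together. Noise makes the margin large with high probability, and tame geometry makes it vary slowly. The global minimizer can therefore be continued over a definite distance.

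### 2.2 Parameter identifiability definitions

**Assumption 1 (Analytic model).** The parameter set $\Theta\subset\mathbb R^k$ and the set $\mathcal T$ of measurement conditions are compact and semialgebraic. The output $h(t,\eta)$ is real analytic on a neighborhood of $\mathcal T\times\Theta$.

The condition $t$ may include time, position and dose. Several observation channels are represented by disjoint components of $\mathcal T$.

A *design* consists of points $t_1,\dots,t_N\in\mathcal T$, not necessarily distinct, and weights $w_n>0$. For a function $f$ on $\mathcal T$, write $\boldsymbol f=(\sqrt{w_n}f(t_n))_{n\le N}$. In particular, $\boldsymbol h(\eta)\in\mathbb R^N$ is the vector of outputs. The loss is $l(\eta;\hat{\boldsymbol h})=\frac12\|\boldsymbol h(\eta)-\hat{\boldsymbol h}\|^2$, with the Euclidean norm.

**Assumption 2 (Noisy data).** The data are
$$\hat{\boldsymbol h}=\boldsymbol h(\eta^\circ)+\zeta+\sigma Z,\qquad Z\sim\mathcal N(0,I_N),$$
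where $\eta^\circ\in\Theta$, $\sigma>0$, and $\zeta$ is a deterministic model discrepancy with $\|\zeta\|\le B\sigma$.

A correctly specified model has $B=0$. The constants $C$ and $c$ depend only on $(h,\mathcal T,\Theta,B)$ and may change between occurrences.

**Perturbation size.** Let $\mathcal F_q$ be the set of all linear combinations of the functions $\partial_\eta^\gamma h(\cdot,\eta^i)$, $|\gamma|\le3$, $i\le q$, for arbitrary $\eta^1,\dots,\eta^q\in\Theta$. We measure a perturbation by the part of it that the model can detect:
$$|\delta|_*:=\sup\{|\langle\delta,\boldsymbol f\rangle|:\ f\in\mathcal F_4,\ \|\boldsymbol f\|\le1\}\le\|\delta\|.$$
All results remain true with $\|\delta\|$ in place of this seminorm. The seminorm also covers perturbations of the whole data set. Independent Gaussian perturbations of standard deviation $\tau$ have $\|\delta\|\approx\tau\sqrt N$, whereas $|\delta|_*=O(\tau)$ by Lemma 2.

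**Well-posedness definition.** Following [1], but minimizing over all of $\Theta$, put
$$\mathcal M^\delta=\operatorname*{argmin}_{\eta\in\Theta}l(\eta;\hat{\boldsymbol h}-\delta),\qquad\Omega_p^\delta=\{\eta_p:\eta\in\mathcal M^\delta\}.$$
The stability modulus at the observed data and the noise-free inverse modulus are
$$S_p(\varepsilon)=\sup_{|\delta|_*\le\varepsilon}d_H(\Omega_p^\delta,\Omega_p^0),$$
$$\omega_p(s)=\sup\{|\eta_p-\eta_p^\circ|:\ \eta\in\Theta,\ \|\boldsymbol h(\eta)-\boldsymbol h(\eta^\circ)\|\le s\}.$$
Here $d_H$ is the Hausdorff distance. If the best-fit value of $\eta_p$ is unique, $S_p(\varepsilon)$ is its largest displacement.

**Profile likelihood definition.** The profile-likelihood set at threshold $\Delta$ is
$$\mathrm{CI}_p(\Delta)=\Big\{\eta_p:\ \eta\in\Theta,\ 2\sigma^{-2}\big[l(\eta;\hat{\boldsymbol h})-\min_\Theta l(\cdot\,;\hat{\boldsymbol h})\big]\le\Delta\Big\}.$$
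The choice $\Delta=1$ gives the nominal 68% set.

**Hessian and Fisher coefficients.** At an interior minimizer $\eta^*$, let $J=\nabla\boldsymbol h(\eta^*)$, $F=J^\top J$ and $K=\nabla^2l(\eta^*;\hat{\boldsymbol h})$. The profiled curvature $\kappa_p^K$ of [1] is the generalized Schur complement of the nuisance block of $K$. It is positive exactly when $e_p\in\operatorname{range}K$. In that case we put
$$L_p^K=\|JK^\dagger e_p\|,$$
and otherwise $L_p^K=\infty$. The proof of Theorem 2 shows that this almost surely agrees with the coefficient in [1]. Replacing $K$ by $F$ defines $L_p^F$.

### 2.3 Coordinate stability of the nonlinear problem

**Theorem 1 (Linear response up to the noise scale).** *Under Assumptions 1 and 2 there is a constant $C\ge2$ with the following property. For $0<\alpha\le\frac12$, set*
$$C_\alpha=C\alpha^{-4},\qquad R_\alpha=C\sqrt{\log(1/\alpha)}.$$
*For every design and every $\eta^\circ$, $\zeta$ and $\sigma$, the following statements hold with probability at least $1-\alpha$.*

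1. *For every $p$ and all $\delta$ in the window $|\delta|_*\le\sigma/C_\alpha$, the set $\Omega_p^\delta$ is a finite union of disjoint compact intervals, which may be single points. Their number, and which of them are points, do not depend on $\delta$. Each endpoint $\phi(\delta)$ is a $C^2$ function. With $L:=\|\nabla\phi(0)\|$, it satisfies, throughout the window and for all $v\in\mathbb R^N$,*
$$|\langle\nabla\phi(0),v\rangle|\le L|v|_*,\qquad|D^2\phi(\delta)[v,v]|\le\frac{C_\alpha}{\sigma}\,L\,|v|_*^2.\tag{1}$$

2. *For all $\delta\in\mathbb R^N$, $\eta^*\in\mathcal M^0$ and $\eta^\delta\in\mathcal M^\delta$,*
$$\|\boldsymbol h(\eta^\delta)-\boldsymbol h(\eta^*)\|\le C_\alpha|\delta|_*,\qquad\|\boldsymbol h(\eta^\delta)-\boldsymbol h(\eta^\circ)\|\le2R_\alpha\sigma+2|\delta|_*.\tag{2}$$

The same $L$ appears in both inequalities of (1). The nonlinearity of each coordinate is thus controlled relative to its own sensitivity, however large or small that sensitivity is. No eigenvalue of $F$ or $K$ enters the size of the window.

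**Theorem 2 (The Hessian computes the response).** *Almost surely, $\ker K\subseteq\ker J$ at every interior point $\eta^*$ of $\Theta$ that lies in $\mathcal M^0$. On the event of Theorem 1, up to a null set, suppose that $\eta_p^*=\phi(0)$ for an endpoint $\phi$; this is automatic if $\Omega_p^0$ is finite. Then $L\le C_\alpha L_p^F$. If $\kappa_p^K>0$, then*
$$\nabla\phi(0)=-JK^\dagger e_p,\qquad L=L_p^K.$$

Taylor's formula now gives a two-sided statement for the original loss.

**Corollary 1 (Accuracy of the quadratic loss approximation).** *In the setting of Theorem 2, suppose that $\Omega_p^0=\{\eta_p^*\}$ and $\kappa_p^K>0$. Then*
$$\Big(1-\frac{C_\alpha\varepsilon}{2\sigma}\Big)L_p^K\,\varepsilon\ \le\ S_p(\varepsilon)\ \le\ \Big(1+\frac{C_\alpha\varepsilon}{2\sigma}\Big)L_p^K\,\varepsilon\qquad(0\le\varepsilon\le\sigma/C_\alpha).$$

The lower bound follows by taking $\delta$ parallel to $\nabla\phi(0)$. The nuisance parameters may be non-identifiable, and both $F$ and $K$ may be singular.

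### 2.4 Profile likelihood and the crossover law

**Theorem 3 (Universal crossover).** *On the event of Theorem 1, the following statements hold for every $p$.*

1. *For all $\delta$, we have $\Omega_p^\delta\subseteq\mathrm{CI}_p(2C_\alpha|\delta|_*^2/\sigma^2)$. If $W$ is the length of the component of $\mathrm{CI}_p(1)$ containing an endpoint $\phi(0)$, then*
$$L\le C_\alpha\,W/\sigma.\tag{3}$$

2. *Simultaneously for all $\varepsilon>0$,*
$$S_p(\varepsilon)\le6C_\alpha\,\frac{\varepsilon}{\varepsilon+\sigma}\;\omega_p(2\varepsilon+3R_\alpha\sigma).\tag{4}$$

Suppose that the noise-free output $\boldsymbol h(\eta^\circ)$ determines $\eta_p$. The Łojasiewicz inequality then gives $\omega_p(s)\le Ms^a$ for some $M$ and $a\in(0,1]$, which depend on the design and on $\eta^\circ$. Substitution in (4) gives the following.

**Corollary 2 (Lipschitz-to-Hölder crossover of every order).** *If $\omega_p(s)\le Ms^a$ for all $s>0$, with $0<a\le1$, then with probability at least $1-\alpha$,*
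$$S_p(\varepsilon)\le18\,C_\alpha R_\alpha M\,\frac{\varepsilon}{(\varepsilon+\sigma)^{1-a}}\qquad\text{for all }\varepsilon>0.\tag{5}$$

For $a=\frac12$, this has the form of the deterministic bound in [1, Theorem 3], with $\sigma$ as the crossover scale. The hypotheses made there on second-order coercivity and on the size and direction of the residual are not needed at noisy data.

## 3. Results

### 3.1 Mechanistic models

Solutions of analytic differential equations depend analytically on time, parameters and initial values. Assumption 1 therefore covers the HIV and amyloid-$\beta$ models of [1] on any compact box of logarithmic parameters, provided the solutions exist over the observation period and the observed viral load is positive. It covers the JAK–STAT model after the time interval is split at the knots of the spline input. The exact scaling symmetry of that model need not be removed first.

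### 3.2 The crossover law is attained

Take one measurement of $h(\eta)=\eta^q$, with $q\ge3$ odd, $\Theta=[-1,1]$ and $\eta^\circ=0$. Then $\omega(s)=s^{1/q}$ for $s\le1$, and the estimate is $\hat h^{1/q}$. Considering $\varepsilon\le|\hat h|/2$ and $\varepsilon>|\hat h|/2$ separately gives
$$S(\varepsilon)\asymp\varepsilon\,(\varepsilon+|\hat h|)^{1/q-1}\qquad(\varepsilon+|\hat h|\le1).$$
Since $\hat h=\sigma Z$, the bound (5) has the correct order in both $\varepsilon$ and $\sigma$. The estimate is not differentiable at distance $\sigma|Z|$ from the data. Hence the window in Theorem 1 cannot exceed a constant multiple of $\alpha\sigma$.

### 3.3 The Fisher information cannot replace the Hessian

Take $\boldsymbol h(\eta)=(\eta_1,(\eta_2-\eta_1)^2)$ on $[-1,1]^2$, with $\eta^\circ=0$. With probability tending to $\frac12$ as $\sigma\to0$, we have $\hat h_2<0$ and the fit is $\eta_1^*=\eta_2^*=\hat h_1$. There,
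$$F=\begin{pmatrix}1&0\\0&0\end{pmatrix},\qquad K=F+2|\hat h_2|\begin{pmatrix}1&-1\\-1&1\end{pmatrix}.$$
Thus $L_2^F=\infty$, while the true slope is $L_2^K=1$. Noise need not move the fit away from the singular set of $F$.

In this example $\mathrm{CI}_2(1)$ has length of order $\sigma^{1/2}$, so (3) cannot be reversed. If the square is replaced by a fourth power, then $\kappa_2^K=0$ although the slope is still $1$. Vanishing profiled curvature therefore does not imply instability of the nonlinear problem.

### 3.4 Smoothness is not enough

Let $h(0)=0$ and $h'(\eta)=e^{-1/\eta^2}(2+\sin\eta^{-4})$ on $[-1,1]$, with $\eta^\circ=0$. This model is injective and $C^\infty$, and $|h(\eta)|\asymp|\eta|^3e^{-1/\eta^2}$. Over one period of the sine, $\eta$ changes by $O(|\eta|^5)$ and $h$ changes by $O(\eta^2|h|)$. As $\sigma\to0$, the slope of the estimate therefore varies by a factor approaching $3$ within distance $o(\sigma)$ of typical data. So (1) fails for every constant.

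## 4. Discussions

For analytic models, local sensitivity analysis remains valid up to a fixed fraction of the measurement error, with high probability. This fraction does not deteriorate as data accumulate, as measurement times cluster, or as the true parameter approaches a singularity. The crossover found in [1] is the second-order instance of a law that holds at every order.

The two definitions of identifiability are related in one direction. A narrow profile-likelihood interval forces a stable estimate, by (3). A stable estimate can nevertheless have a wide interval, as Section 3.3 shows. The quantity $\sigma L_p^K$ should therefore be read as a sensitivity and not as a standard error.

The results have limits. The constant $C$ comes from compactness and finiteness arguments, and we give no numerical value for it. The exponent $4$ of $\alpha$ is not claimed to be optimal; Section 3.2 shows only that it cannot be below $1$. Finally, the theorems concern global minimizers, Gaussian noise, and model discrepancy of the order of the noise.

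## 5. Appendices

"Definable" means definable in the o-minimal structure $\mathbb R_{\rm an}$. This class contains the semialgebraic sets and the restrictions of analytic functions to compact semialgebraic sets. It is closed under Boolean operations and projections. We use four standard facts.

- **(F1)** Definable choice, the monotonicity theorem and $C^r$ cell decomposition hold uniformly in a definable family, with a bounded number of pieces. Near $0^+$, a definable function of $\beta$ is either zero or asymptotic to a nonzero constant times a power of $\beta$ [15, 16].
- **(F2)** (Yomdin–Gromov parametrization [17, Section 5].) Given a uniformly bounded definable family of sets, there is $C$ such that each nonempty member of dimension $j$ is the union of the images of at most $C$ maps on $(0,1)^j$, each of $C^2$ norm at most $C$. These maps form definable families.
- **(F3)** A definable family of sets has finite VC dimension [18]. For functions with values in $[0,S]$ whose subgraphs have VC dimension at most $D$, the expected uniform error of the mean of $m$ independent samples is at most $C(S,D)/\sqrt m$ [19].
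- **(F4)** (Grauert–Hironaka division [20, Chapter 7].) Give the variables positive, rationally independent weights. Call the monomial of least weight in a nonzero series its initial monomial. Given nonzero convergent series $g_1,\dots,g_s$, every convergent series can be written as $\sum Q_ig_i+\mathcal R$, with $Q_i$ and $\mathcal R$ convergent and no monomial of $\mathcal R$ divisible by the initial monomial of any $g_i$.

### Supplementary Proofs

#### Theorem 1

**Proof.** Dividing the weights by $\sigma^2$, we may assume $\sigma=1$. In norms and inner products, a function $f$ stands for its vector $\boldsymbol f$. Put
$$y=\zeta+Z,\qquad u(\eta)=h(\cdot,\eta)-h(\cdot,\eta^\circ).$$
Fitting the perturbed data means finding an output $u(\eta)$ nearest to $y-\delta$. By Lemma 2 we can choose $R=C\sqrt{\log(1/\alpha)}\ge1$ with $\mathbb P(|y|_*>R)\le\alpha/2$.

If $u$ is an output nearest to $y'$, comparison with the output $0$ gives $\|u\|^2\le2\langle y',u\rangle$. Hence
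$$\|u\|\le2|y'|_*.\tag{6}$$
This proves the second inequality of (2) when $|y|_*\le R$.

*Step 1: Coordinates.* Lemma 2 provides a compressed design with a fixed number $m$ of points. Its evaluation map $f\mapsto\tilde f\in\mathbb R^m$ satisfies
$$\tfrac12|\tilde f|\le\|f\|\le2|\tilde f|\qquad(f\in\mathcal F_8).\tag{7}$$
In particular, two parameters have the same output on one design exactly when they do on the other. We regard the compressed design, $\eta^\circ$ and $R$ as parameters of definable families. The constants from (F1) and (F2) are then independent of the experiment.

Choose a definable right inverse of $\tilde u:\Theta\to\tilde u(\Theta)$, and decompose $\tilde u(\Theta)$ into $C^3$ cells on which this inverse is $C^3$. The images of the cells are at most $C$ embedded manifolds $\Gamma\subseteq\Theta$. On each of them $\tilde u$ is an immersion, and every output is attained on one of them.

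Let $j=\dim\Gamma\le k$. For $\eta\in\Gamma$, let $T(\eta)\subseteq\mathcal F_1$ be the space of derivatives of $h(\cdot,\eta)$ in directions tangent to $\Gamma$. Apply Gram–Schmidt to the coordinate fields of the cell. This gives definable $C^2$ tangent fields whose directional derivatives $f_1,\dots,f_j$ span $T(\eta)$ and have orthonormal images $\tilde f_1,\dots,\tilde f_j$.

The set
$$\{(\eta,\ \tilde u(\eta)/R,\ \tilde f_1(\eta),\dots,\tilde f_j(\eta)):\ \eta\in\Gamma,\ |\tilde u(\eta)|<5R\}$$
is uniformly bounded, and is empty or of dimension $j$. Applying (F2) gives at most $C$ maps $x\mapsto\eta(x)$ on $U=(0,1)^j$. We call them charts, although they need not be injective or immersive. When $j=0$, $U$ is one point of measure one, empty determinants equal one, and statements about $x$-derivatives are void.

Write $u(x)$, $T(x)$ and $f_i(x)$ for the values at $\eta(x)$. Let $E(x)$ be the $N\times j$ matrix with columns $\boldsymbol f_i(x)$. By the chain rule, the $x$-derivatives of $u$ and $f_i$ of order at most two lie in $\mathcal F_2$. Thus (7) gives
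$$\|\partial^\gamma u\|\le CR,\qquad\|\partial^\gamma f_i\|\le C\qquad(|\gamma|\le2),$$
and the singular values of $E$ lie in $[\frac12,2]$. Define
$$G(x,y')=E(x)^\top(y'-u(x)).$$
For $|y'|_*\le2R$ and all $v\in\mathbb R^N$,
$$\|D_xG\|+\|D_x^2G\|\le CR,\qquad|E^\top v|\le2|v|_*,\qquad|(\partial_iE)^\top v|\le C|v|_*.\tag{8}$$

If $|y|_*\le R$, a nearest output has $|\tilde u|\le4R$ by (6) and (7). It therefore equals $u(x_0)$ in some chart. Since $\eta(x_0)$ minimizes the loss on $\Gamma$, we have $G(x_0,y)=0$.

*Step 2: A certificate of global optimality.* Fix $x$. For $\eta'\in\Theta$, put
$$d=h(\cdot,\eta')-h(\cdot,\eta(x)),\qquad d^\perp=d-\sum_i\langle\tilde d,\tilde f_i\rangle f_i.$$
Call $\eta'$ a *competitor* if $\tilde d^\perp\ne0$. For a competitor, define
$$\xi=\frac{d^\perp}{|\tilde d^\perp|},\qquad\chi=\frac d{|\tilde d|},\qquad b=\min\Big\{24R,\ \frac{|\tilde d|^2}{2|\tilde d^\perp|}\Big\}.$$
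Both $\xi$ and $\chi$ lie in $\mathcal F_2$ and have norm in $[\frac12,2]$. The *margin* is
$$\mathfrak m(x,y')=\inf_{\text{competitors}}\big(b\|\chi\|^2-\langle y'-u(x),\xi\rangle\big),\tag{9}$$
with $\inf\emptyset=+\infty$.

Suppose that $G(x,y')=0$, and put $r=y'-u(x)$. The loss at $\eta'$ minus the loss at $\eta(x)$ equals $\frac12\|d\|^2-\langle r,d^\perp\rangle$. For a non-competitor this is $\frac12\|d\|^2$, by (7). For a competitor, division by $|\tilde d^\perp|$ gives the expression in (9) with $b$ untruncated. This yields two facts at any zero of $G$.

- **(M1)** If $\mathfrak m(x,y')>0$, then $u(x)$ is the unique output nearest to $y'$.
- **(M2)** If $u(x)$ is nearest to $y'$ and $|y'|_*\le R$, then $\mathfrak m(x,y')\ge0$.

The truncation does not affect (M2), because (6) gives $|\langle r,\xi\rangle|\le6R\le24R\|\chi\|^2$.

*Step 3: Slow variation.* The sets
$$\Sigma(x)=\{(\tilde\xi,\ \tilde\chi,\ b/(24R)):\ \eta'\text{ a competitor at }x\}\subseteq[-1,1]^{2m+1}$$
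involve only the compressed design, so they form a definable family. The same is true of the compact sets $\{\eta'_p:\eta'\in\Theta,\ \tilde u(\eta')=\tilde u(x)\}$. Each of the latter is a union of at most $C$ disjoint intervals. List their endpoints in order as definable functions $g(x)$, set to zero where they do not exist. Outside a definable null set, the number of intervals and the list of those that are points are locally constant.

Let $0<\beta<1$. Lemma 4 gives a set $\mathcal B\subseteq U$ of measure at most $C\beta$ with the following properties. If $x_0\notin\mathcal B$, the ball $|x-x_0|\le\beta^2$ lies in $U$. On this ball the interval pattern is constant, every point of $\Sigma(x)$ lies within $C\beta$ of $\Sigma(x_0)$, and each $g$ is $C^2$ with $\|\nabla^2g\|\le C\beta^{-1}|\nabla g|$. By Gronwall's inequality, on this ball,
$$|\nabla g(x)|\le C|\nabla g(x_0)|,\qquad\|\nabla^2g(x)\|\le C\beta^{-1}|\nabla g(x_0)|.\tag{10}$$

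Match each competitor $(\xi',\chi',b')$ at $x$ with a nearby one $(\xi,\chi,b)$ at $x_0$. The differences $\xi-\xi'$ and $\chi-\chi'$ lie in $\mathcal F_4$, so (7) bounds their norms by $C\beta$. Also $|b-b'|\le CR\beta$ and $\|u(x)-u(x_0)\|\le CR\beta^2$. Substituting in (9), we obtain a constant $C_1$, independent of $\beta$ and $R$, such that
$$\mathfrak m(x,y-\delta)\ge\mathfrak m(x_0,y)-C_1R\beta\qquad(|y|_*\le R,\ |\delta|_*\le\beta).\tag{11}$$

*Step 4: The exceptional events.* Let $\Pi$ be the orthogonal projector onto the range of $E(x)$, and put $Y_x=\Pi u(x)+\Pi^\perp y$. We claim that for each fixed $x$,
$$\mathbb P\big(0\le\mathfrak m(x,Y_x)\le s\big)\le Cs\qquad(s>0).\tag{12}$$

Indeed, $\langle Y_x-u(x),\xi\rangle=\langle y-u(x),\Pi^\perp\xi\rangle$. The vector $\Pi^\perp\xi$ is the evaluation of $\xi-f\in\mathcal F_2$ for some $f\in T(x)$. Since $\tilde\xi\perp\tilde f$, (7) gives $\|\Pi^\perp\xi\|\ge\frac12$.

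Take the net of Lemma 2 with radius one. It consists of at most $C$ unit vectors $z$, and each competitor satisfies $\langle\Pi^\perp\xi,z\rangle\ge\frac14$ for one of them. Group the competitors according to $z$. The infimum in (9) over one group decreases at rate at least $\frac14$ as $Z$ moves in the direction $z$. Conditionally on the component of $Z$ orthogonal to $z$, this infimum lies in $[0,s]$ with probability at most $4s/\sqrt{2\pi}$. A union bound over the groups proves (12).

Now consider the event that $|y|_*\le R$ and that, in some chart, $G(\cdot,y)$ has a zero $x$ with
$$x\in\mathcal B,\qquad\text{or}\qquad\sigma_{\min}(D_xG(x,y))<\beta,\qquad\text{or}\qquad0\le\mathfrak m(x,y)\le C_1R\beta.$$
We apply Lemma 3 to each alternative, using $|\det D_xG|\le(CR)^j$ from (8). For the first, the integral runs over a set of measure at most $C\beta$. For the second, the determinant is at most $(CR)^{j-1}\beta$. For the third, we use (12). The event therefore has probability at most $CR^{k+1}\beta$.

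Set $\beta=c\alpha R^{-k-1}$ with $c$ small. By Step 1 and (M2), with probability at least $1-\alpha$ we have $|y|_*\le R$ and a fitted output $u(x_0)$ such that
$$x_0\notin\mathcal B,\qquad\|A^{-1}\|\le\beta^{-1},\qquad\mathfrak m(x_0,y)>C_1R\beta,\tag{13}$$
where $A=D_xG(x_0,y)$. The rest of the proof is deterministic.

*Step 5: Continuation of the global minimizer.* Let $|\delta|_*<\beta^3/4$. On the ball $|x-x_0|\le\beta^2$, (8) gives
$$\|D_xG(x,y-\delta)-A\|\le CR\beta^2\le\beta/2.$$
Thus $x\mapsto x-A^{-1}G(x,y-\delta)$ contracts by a factor $\frac12$ on this ball, and it moves $x_0$ by at most $2|\delta|_*/\beta<\beta^2/2$. It has a unique fixed point $x(\delta)$, and $|x(\delta)-x_0|\le4|\delta|_*/\beta$. By the implicit function theorem, $x(\delta)$ is $C^2$.

By (11), (13) and (M1), $u(x(\delta))$ is the unique output nearest to $y-\delta$. Hence $\Omega_p^\delta$ has the interval pattern of Step 3, with endpoints $\phi(\delta)=g(x(\delta))$.

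*Step 6: Relative error.* Differentiating $G(x(\delta),y-\delta)=0$ in a direction $v$ gives
$$D_xG\,\dot x=E^\top v,\qquad D_xG\,\ddot x=-D_x^2G[\dot x,\dot x]+2(DE[\dot x])^\top v.$$
By (8), $|\dot x|\le4\beta^{-1}|v|_*$ and $|\ddot x|\le CR\beta^{-3}|v|_*^2$. Together with (10), this yields
$$|D^2\phi(\delta)[v,v]|\le CR\beta^{-3}\,|\nabla g(x_0)|\,|v|_*^2.$$
On the other hand, $\nabla\phi(0)=E(x_0)A^{-\top}\nabla g(x_0)$, so $|\nabla g(x_0)|\le2\|A\|L\le CRL$. This gives the second inequality of (1) with constant $CR^2\beta^{-3}$. The first holds because $\nabla\phi(0)$ is the evaluation of an element of $T(x_0)\subseteq\mathcal F_1$.

Finally, for $|\delta|_*<\beta^3/4$ the fitted output moves by at most $CR|\delta|_*/\beta$. For larger $\delta$, (6) bounds its displacement by $4R+2|\delta|_*\le CR\beta^{-3}|\delta|_*$. This proves the first inequality of (2). Since
$$CR^2\beta^{-3}\le C\alpha^{-3}\big(\log(1/\alpha)\big)^{(3k+5)/2}\le C\alpha^{-4},$$
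the theorem follows. ∎

#### Theorem 2

**Proof.** Fix the design. We use a Sard argument of the kind in [8]. The set of pairs $(\hat{\boldsymbol h},\eta)$ such that $\eta$ minimizes $l(\cdot\,;\hat{\boldsymbol h})$ is definable. Decompose it into finitely many $C^{k+1}$ cells, each of dimension at most $N+k$. By Sard's theorem, almost every $\hat{\boldsymbol h}$ is a regular value of the projection from every cell. For such data, through every $\eta^*\in\mathcal M^0$ there is a local $C^1$ selection $\eta(\delta)\in\mathcal M^\delta$ with $\eta(0)=\eta^*$.

Let $\eta^*$ be interior to $\Theta$, and put $X=D\eta(0)$. Differentiating the stationarity equation $\nabla\boldsymbol h(\eta)^\top(\boldsymbol h(\eta)-\hat{\boldsymbol h}+\delta)=0$ gives $KX=-J^\top$. Thus $J=-X^\top K$, and $\ker K\subseteq\ker J$.

Suppose that $\eta_p^*=\phi(0)$. For small $\delta$, continuity keeps $\eta_p(\delta)$ in the interval with endpoint $\phi(\delta)$. So $\eta_p(\delta)-\phi(\delta)$ has one sign and vanishes at $0$, which gives $\nabla\phi(0)=X^\top e_p$. If $e_p\in\operatorname{range}K$, then
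$$X^\top e_p=X^\top KK^\dagger e_p=-JK^\dagger e_p.$$
If $e_p\in\operatorname{range}F$, then $X^\top e_p=(JX)^\top JF^\dagger e_p$, and $\|JX\|\le C_\alpha$ by (2). Hence $L\le C_\alpha L_p^F$.

The coefficient in [1] is $\|Jz\|/\kappa_p^K$, where $z$ is $e_p$ plus the optimal nuisance adjustment and satisfies $Kz=\kappa_p^Ke_p$. Since $\ker K\subseteq\ker J$, this coefficient equals $\|JK^\dagger e_p\|$. ∎

#### Theorem 3

**Proof.** (1) Comparing the perturbed loss at $\eta^\delta$ and at $\eta^*$, and using (2), gives
$$l(\eta^\delta;\hat{\boldsymbol h})-l(\eta^*;\hat{\boldsymbol h})\le\langle\delta,\boldsymbol h(\eta^*)-\boldsymbol h(\eta^\delta)\rangle\le C_\alpha|\delta|_*^2.$$
This is the stated inclusion. Put $s=\sigma/C_\alpha$. Since $C_\alpha\ge2$, the values of $\phi$ on the window form an interval in $\mathrm{CI}_p(1)$ containing $\phi(0)$. If $L>0$, take $v=\nabla\phi(0)/L$. By (1),
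$$\phi(sv)-\phi(-sv)\ge2Ls-C_\alpha Ls^2/\sigma=Ls.\tag{14}$$
This proves (3).

(2) Write $\omega=\omega_p(2\varepsilon+3R_\alpha\sigma)$. By (2), all points of $\Omega_p^\delta$ with $|\delta|_*\le\max(\varepsilon,s)$ lie within $\omega$ of $\eta_p^\circ$. Hence $S_p(\varepsilon)\le2\omega$, and (14) gives $Ls\le2\omega$ for every endpoint.

If $\varepsilon>s$, then $\varepsilon/(\varepsilon+\sigma)\ge1/(2C_\alpha)$, and (4) follows. If $\varepsilon\le s$, each endpoint moves by at most $\frac32L\varepsilon\le3C_\alpha\omega\varepsilon/\sigma$, and (4) follows again. ∎

### Supplementary Lemmas

The first two lemmas are tools for constructing the compressed design. In the terminology of Langberg and Schulman [21], Lemma 1 bounds the total sensitivity, and Lemma 2 applies their sampling argument.

**Lemma 1 (Contribution of individual measurements).** *Let $f(t,a)$ be analytic near $\mathcal T\times\mathcal A$, where $\mathcal A$ is compact. There is $C$ such that every design admits numbers $s_n\ge0$ with $\sum_ns_n\le C$ and*
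$$w_nf(t_n,a)^2\le s_n\sum_iw_if(t_i,a)^2\qquad(n\le N,\ a\in\mathcal A).$$

**Proof.** By compactness it suffices to work near one point, say $a=0$. A *family* is a function $P(\lambda,a)$ analytic near $\mathcal K\times\{0\}$, with $\mathcal K$ compact. A set of germs at $0$ is *tame* if, for one family, all its members have the form $cP(\lambda,\cdot)$ with $c\ge0$ and $\lambda\in\mathcal K$. Finite unions of tame sets are tame.

We show that each tame set has constants $M$ and $C$ and a ball $V$ about $0$ such that every finite list $f_1,\dots,f_N$ from it satisfies the following.

- **(H)** There is an index set $I$ with $|I|\le M$ and $\max_n|f_n|\le C\max_{i\in I}|f_i|$ on $V$.
- **(S)** There are $s_n\ge0$ with $\sum s_n\le C$ and $f_n^2\le s_n\sum_if_i^2$ on $V$.

The lemma is (S) for the tame set $\{cf(t,\cdot)\}$.

*Normalization* (compare [22]). The family may be chosen so that, for some $D$, every $P(\lambda,\cdot)$ has a $D$-jet of norm one and contains only monomials that occur in members of the tame set.

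To see this, expand $P=\sum P_\gamma(\lambda)a^\gamma$ near a point $(\lambda_0,0)$. By Noetherianity, the $P_\gamma$ with $|\gamma|\le D$ generate the ideal of all the $P_\gamma$, for some $D$. Krull's intersection theorem then gives $P=\sum_{|\gamma|\le D}P_\gamma(\lambda)H_\gamma(\lambda,a)$ with analytic $H_\gamma$. A nonzero member is therefore a positive multiple of $\sum z_\gamma H_\gamma(\lambda,\cdot)$, where the unit vector $z$ is the $D$-jet of this sum. Take the closure of the pairs $(\lambda,z)$ that occur as the new parameter set. Both properties pass to the closure. Finitely many compact neighborhoods cover $\mathcal K$, and we take a common $D$.

*Elimination.* We prove (H) for all tame sets first, using $q=\infty$, and then (S), using $q=2$. The norm $\|\cdot\|_q$ is taken over the index $n$.

Suppose that the assertion fails. For each large integer $r$, take a list violating it with $M=C=r$ and $V$ of radius $1/r$. We suppress $r$ and pass to subsequences. All constants and neighborhoods below are independent of $r$. Fix weights for the variables $a$ as in (F4).

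Put $f_n^0=f_n$. At step $s\ge1$, the germs $f_n^{s-1}$ form a tame set and contain no monomial divisible by the previously chosen monomials $a^{\gamma_1},\dots,a^{\gamma_{s-1}}$. If the whole list vanishes for infinitely many $r$, stop. Otherwise normalize:
$$f_n^{s-1}=c_{s,n}P_s(\lambda_n,\cdot),\qquad m_s:=\|c_{s,\cdot}\|_q>0.$$
We choose an index $n_s$ such that $g_s=P_s(\lambda_{n_s},\cdot)$ satisfies
$$m_s|g_s|\le C\|f^{s-1}\|_q\quad\text{near }0.\tag{15}$$

For $q=\infty$, take the largest $c_{s,n}$. For $q=2$, let $M$, $C$ and $V$ be given by (H) for the tame set $\{P_s(\lambda,\cdot)\}$. Draw $2M$ independent indices with probabilities $c_{s,n}^2/m_s^2$. At least $M$ of the drawn functions are dominated on $V$ by $C$ times the maximum modulus of the others. By symmetry, the first is dominated with probability at least $\frac12$. This remains true conditionally on some value $n_s$ of the first index. Taking conditional expectations at each $a\in V$ gives
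$$\tfrac12g_s(a)^2\le2MC^2\,\|f^{s-1}(a)\|_2^2/m_s^2,$$
which is (15).

Put $\mu_s=\lambda_{n_s}$, and pass to a subsequence along which $\mu_s\to\bar\mu_s$. Let $a^{\gamma_s}$ be the initial monomial of the nonzero germ $P_s(\bar\mu_s,\cdot)$. By normalization, it is divisible by none of the earlier $a^{\gamma_i}$.

Near each point $(\lambda_0,\bar\mu_1,\dots,\bar\mu_s,0)$, give the variables $\lambda-\lambda_0$ and $\mu_i-\bar\mu_i$ sufficiently large weights. Then $P_i(\mu_i,a)$ has initial monomial $a^{\gamma_i}$, and (F4) gives
$$P_s(\lambda,a)=\sum_{i\le s}Q_i(\lambda,\mu,a)P_i(\mu_i,a)+\mathcal R(\lambda,\mu,a).$$
For large $r$, finitely many such identities cover all the $\lambda_n$. Define $f_n^s=c_{s,n}\mathcal R(\lambda_n,\mu,\cdot)$. These germs form a tame set and contain no monomial divisible by $a^{\gamma_1},\dots,a^{\gamma_s}$. The $Q_i$ and the jets of $\mathcal R$ are bounded, so
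$$|f_n^s-f_n^{s-1}|\le Cc_{s,n}\sum_{i\le s}|g_i|,\qquad m_{s+1}\le Cm_s.\tag{16}$$

The ideals $(a^{\gamma_1},\dots,a^{\gamma_s})$ increase strictly, so the process stops after finitely many steps. Summing (16) gives, on a fixed ball,
$$|f_n|\le C\sum_s\frac{c_{s,n}}{m_s}\sum_{i\le s}m_i|g_i|.\tag{17}$$

For $q=\infty$, (16) also gives $m_s|g_s|=|f^{s-1}_{n_s}|\le|f_{n_s}|+C\sum_{i<s}m_i|g_i|$. By induction and (17), (H) holds with $I=\{n_1,n_2,\dots\}$.

For $q=2$, (15) and (16) give by induction $\|f^s\|_2+m_s|g_s|\le C\|f^0\|_2$. Then (17) gives (S), with the numbers $C\sum_sc_{s,n}^2/m_s^2$, whose sum over $n$ is bounded.

In both cases this contradicts the choice of the lists for large $r$. ∎

**Lemma 2 (Compressed design).** *There is an integer $m$, depending only on the model, such that every design admits an $m$-point design satisfying (7). For $0<\epsilon\le1$, the unit vectors $\boldsymbol f$ with $f\in\mathcal F_4$ have an $\epsilon$-net of size at most $(9/\epsilon)^m$. Moreover, $\mathbb P(|Z|_*>C+s)\le e^{-s^2/2}$ for $s>0$.*

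**Proof.** Up to scalar multiples, $\mathcal F_8$ is an analytic family $f(t,a)$, where $a$ lists eight points of $\Theta$ and coefficients in $[-1,1]$. We may assume that it does not vanish identically on the design. Take $s_n$ from Lemma 1, discard indices with $s_n=0$, and put $\pi_n=s_n/\sum_is_i$. Whenever $\boldsymbol f(\cdot,a)\ne0$, the function
$$n\mapsto\frac{w_nf(t_n,a)^2}{\pi_n\|\boldsymbol f(\cdot,a)\|^2}$$
has $\pi$-mean one and values in $[0,C]$. The subgraphs of these functions are pullbacks of the definable sets $\{(t,w,z):z<b\,wf(t,a)^2\}$, indexed by $(a,b)$. Their VC dimension is therefore bounded independently of the design.

By (F3), for a fixed large $m$, some sample of $m$ indices has all its empirical means in $[\frac12,\frac32]$. Giving each sampled point the weight $w_n/(m\pi_n)$ proves (7). If $\boldsymbol f=0$, then $\tilde f=0$ as well.

By (7), an $\epsilon$-separated set of unit vectors from $\mathcal F_4$ has $\epsilon/2$-separated images in the ball of radius $2$ in $\mathbb R^m$. A volume comparison gives the net. Dudley's entropy bound gives $\mathbb E|Z|_*\le C$, and Gaussian concentration gives the tail bound [19]. ∎

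The next lemma is a Kac–Rice upper bound. Its proof uses the normal coordinates that are classical in nonlinear regression [23].

**Lemma 3 (Probability of a stationary point).** *With $G$, $y$ and $Y_x$ as in the proof of Theorem 1, every Borel set $\mathcal E\subseteq U\times\mathbb R^N$ satisfies*
$$\mathbb P\big(\exists x:\ G(x,y)=0,\ (x,y)\in\mathcal E\big)\le\int_U\mathbb E\big[\,|\det D_xG(x,Y_x)|\,\mathbf 1_{\mathcal E}(x,Y_x)\big]\,dx.$$
*Here $D_xG$ is the derivative in the first argument.*

**Proof.** Locally choose a $C^1$ orthonormal frame $O(x)$ of the orthogonal complement of the range of $E(x)$. The solutions of $G(x,y')=0$ are
$$y'=\Psi(x,s)=\boldsymbol u(x)+O(x)s,\qquad s\in\mathbb R^{N-j}.$$
Differentiating $G(x,\Psi(x,s))=0$ gives $E^\top D_x\Psi=-D_xG$. Hence
$$|\det D\Psi|=\frac{|\det D_xG|}{\sqrt{\det E^\top E}}\le2^j|\det D_xG|.$$
The density of $y$ at $\Psi(x,s)$ is at most $(2\pi)^{-j/2}$ times the density of $O^\top(y-\boldsymbol u(x))$ at $s$. Also $Y_x=\Psi\big(x,O^\top(y-\boldsymbol u(x))\big)$. Apply the area formula on each piece of a countable partition of $U$, and use $2<\sqrt{2\pi}$. ∎

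**Lemma 4 (Regularity outside a small set).** *Let the sets $\Sigma(x)\subseteq[-1,1]^{m'}$, the function $g(x)$, where $x\in U=(0,1)^j$, and the null set $\mathcal N\subset U$ range over fixed definable families. For $0<\beta<1$ there is $\mathcal B\subseteq U$ of measure at most $C\beta$ with the following property. If $x_0\in U\setminus\mathcal B$ and $|x-x_0|\le\beta^2$, then $x\in U\setminus\mathcal N$ and:*

- *(a) every point of $\Sigma(x)$ lies within $j\beta$ of a point of $\Sigma(x_0)$;*
- *(b) $g$ is $C^2$ near $x$, and $\|\nabla^2g(x)\|\le C\beta^{-1}|\nabla g(x)|$.*

*The constant $C$ depends only on the families.*

**Proof.** Members of a definable family meet each coordinate line in boundedly many intervals. Thickening a uniformly bounded member by $\beta$ in one coordinate therefore adds at most $C\beta$ to its measure, and produces another definable family. So a definable set of measure $O(\beta)$ has a sup-norm $\beta$-neighborhood of measure $O(\beta)$.

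We take $\mathcal B$ to be the part of $U$ in such a neighborhood of the following sets: $\partial U$, $\mathcal N$, the null set where $g$ is not locally $C^2$, and the sets $\mathcal B_i$ and $\mathcal B_{ii'}$ defined next.

(a) Let $\mathcal B_i$ consist of those $x$ for which there are $x'=x+se_i\in U$ with $|s|\le\beta^2$ and a point $z\in\Sigma(x')$ farther than $\beta$ from every point of $\Sigma(x)$. Choose $x'(x)$ and $z(x)$ definably. On a line parallel to $e_i$, split $\mathcal B_i$ into at most $C$ points and intervals on which $x'$ is continuous and every coordinate of $z$ is monotone.

Suppose that $[x-\beta^2,x+\beta^2]$ lies in one such interval. By the intermediate value theorem, this segment contains a point $\bar x$ with $x'(\bar x)=x$. Then $z(\bar x)\in\Sigma(x)$, so $|z(x)-z(\bar x)|>\beta$. The total variation of $z$ on the interval is at most $2m'$. The interval therefore contains at most $2m'/\beta$ non-overlapping segments of length $2\beta^2$, and its length is at most $C\beta$. By Fubini's theorem, $\mathcal B_i$ has measure at most $C\beta$. Moving from $x_0$ to $x$ one coordinate at a time proves (a).

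(b) Let $\mathcal B_{ii'}$ be the set where $g$ is locally $C^2$ and $|\partial_i\partial_{i'}g|>\beta^{-1}|\partial_{i'}g|$. On a line parallel to $e_i$, write $f=\partial_{i'}g$. The set meets this line in at most $C$ intervals. On each of them $f$ is strictly monotone and has at most one zero.

Let $\ell(\beta)$ be the supremum, over the family and all such lines, of the lengths of closed segments in $\mathcal B_{ii'}$ on which $f\ne0$. This is a definable function. If $\ell(\beta)/\beta$ were unbounded, (F1) would give $\ell(\beta)\ge2\beta^{1-q}$ for some $q>0$ and all small $\beta$. Choose definably a member of the family and such a segment of length at least $\ell(\beta)/2$. On that segment $|(\log|f|)'|>1/\beta$. The ratio of the larger to the smaller endpoint value of $|f|$ is then a definable function of $\beta$ that is at least $\exp(\beta^{-q})$. This contradicts (F1).

Thus $\ell(\beta)\le C\beta$, and $\mathcal B_{ii'}$ has measure at most $C\beta$ by Fubini's theorem. Outside these sets, (b) holds. ∎
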